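# Memory Complexity of Dynamic Probabilistic Maps on a Grid

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic map is the joint distribution of the positions of $n$ mobile objects, given noisy measurements. Hespanha and Kızılocak proposed to approximate it by one number per cell, for objects that are indistinguishable and keep a minimum distance. We determine when any representation of linear size can be accurate.

The objects hop at positive rates on a square grid with $N$ cells. The prior and the sensor likelihood have product form, and the sensor can resolve single cells. Fix $n\ge2$ and a total variation error $\varepsilon\in(0,1)$, to be met for every list of measurements. If the objects only avoid sharing a cell and the rates are symmetric, then $\Theta(N)$ bits are necessary and sufficient, however long the list is. In every other case the answer is $\Theta(N^n)$, the order of the full table. One asymmetric edge is enough to cause this jump. Even in the favorable case, a small fixed error requires order $nN$ bits when $N$ is large compared with $n^2$.

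## 1 Introduction

This paper concerns the memory that a vehicle needs to describe where several moving objects may be. A table of their joint posterior distribution, or *probabilistic map*, has order $N^n$ entries for $n$ objects in $N$ cells.

Hespanha and Kızılocak [1], extending [2], replace the table by an *aggregate measurement function* $f$ on the cells. Each admissible configuration receives a probability proportional to the product of the values of $f$ at its objects. Such a map is called *separable*. In their setting sensor fusion preserves separability exactly, and a short prediction step preserves it approximately. They conclude that memory of order $N$ gives an arbitrarily small error away from near-collisions, for any $n$.

We show that this conclusion can fail (Remark 1), and ask whether another representation could achieve it. The main contribution is a complete answer for fixed $n$, in the grid model of Section 2.

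1. If the only constraint is that objects occupy different cells, and the rates are symmetric, linear memory is attainable. It suffices to let the aggregate function take vector values. Their dimension depends only on $n$ and the error.
2. If one edge has unequal rates in its two directions, or if objects may not occupy adjacent cells, no representation has size of smaller order than the table. Measurements can steer the map arbitrarily close to *any* distribution of the objects over a constant fraction of the cells.
3. For a small fixed error and a large region, the number of bits per cell grows at least linearly with $n$, even in the first case.

These are worst-case statements over measurement lists of unlimited length and rate. They concern the size of a description of the current map. The lower bounds hold even for an encoder that sees the whole list and has unlimited computing power. The upper bound is a representation and does not come with a recursive update rule.

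Classical nonexistence results for finite-dimensional filters, such as [3], concern exact computation. Factored and local filters [4, 5] have error bounds under mixing assumptions, and determinantal approximations have been proposed for repelling targets [6]. We know of no earlier determination of the memory complexity of these maps at a fixed error.

Our upper bound starts from the theorem of Borcea, Brändén and Liggett [7] that symmetric exclusion preserves the strongly Rayleigh property. That class of distributions has full dimension, so compressing it takes a further argument. Ours passes from two-dimensional slices to the whole tensor. Results of this type are known for hypergraphs whose slices have bounded VC dimension [8, 9]. We borrow from Gishboliner, Shapira and Wigderson [9] the idea of replacing one coordinate at a time, and combine it with column sampling in the manner of [10].

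The lower bound uses limits of conjugated generators, as in geometric control [11], and frequent projections, as in the Zeno effect [12]. The role of asymmetry reflects the known relation between asymmetric exclusion and anisotropic spin chains [13].

## 2 Probabilistic maps

Let $\mathcal R$ be an $L\times L$ grid with $N=L^2$ cells and the $\ell^1$ distance. Let $n\ge2$, and let the integer $d\ge1$ be the minimum distance. A *configuration* is a set $r$ of $n$ cells at pairwise distances at least $d$. We write $\Omega$ for the set of configurations and $e_r$ for the basis vectors of $\mathbb R^\Omega$.

An object at $x$ hops to an adjacent cell $y$ at rate $q(x,y)>0$, unless this would violate the minimum distance. The rates are *symmetric* if $q(x,y)=q(y,x)$ on every edge. Let $E_{xy}e_r=e_{r-x+y}$ if $x\in r$ and the hop is allowed, and $E_{xy}e_r=0$ otherwise. Prediction over a time $t$ is multiplication by $e^{tG}$, where
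$$G=\sum_{x,y\text{ adjacent}}q(x,y)\,\bigl(E_{xy}-E_{xy}^{\mathsf T}E_{xy}\bigr).$$
This is the motion model of [1, Assumption 4] in the limit of small time steps.

**Assumption 1.** The prior is $p_0(r)=c\prod_{x\in r}f(x)$ on $\Omega$, with $f>0$.

**Assumption 2.** The likelihood of each measurement has the form $c\prod_{x\in r}\ell(x)$, with $\ell\ge0$ depending on the measurement. There is a $\lambda>1$ such that, for each cell $x$, some measurement has likelihood proportional to $\lambda^{\mathbf 1[x\in r]}$.

The product form is the conclusion of [1, Theorem 1]. The second condition holds, for example, for the *single-cell sensor* obtained by giving the sensor of [1] a range below $1/2$. It reports a detection with probability $1-p_1$ at an occupied cell and $p_3$ at an empty one, where we take $0<p_3<1-p_1$.

Let $\mathcal M$ be the set of posterior maps at all times, given all finite lists of measurements with positive likelihood. Measurement times may coincide; forbidding this would not change the closure $\overline{\mathcal M}$.

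The *memory complexity* $H_\varepsilon$ is the logarithm of the size of the smallest family of distributions that contains, for each $m\in\mathcal M$, a member within total variation distance $\varepsilon$ of $m$. Logarithms are in base 2. The family may depend on the model. Being finite, it also covers $\overline{\mathcal M}$.

**Theorem 1.** *Fix $n\ge2$, $d\ge1$ and $\varepsilon\in(0,1)$. Under Assumptions 1 and 2, as $N\to\infty$,*
$$H_\varepsilon=\begin{cases}\Theta(N)&\text{if $d=1$ and the rates are symmetric,}\\ \Theta(N^n)&\text{otherwise.}\end{cases}$$
*The implied constants depend only on $n$, $d$ and $\varepsilon$.*

The proof is completed in Section 4.3. We use the standard volume bound: for $\eta\le1$, any subset of the unit ball of a $k$-dimensional normed space contains an $\eta$-net with at most $(3/\eta)^k$ points.

## 3 Vector-valued aggregate functions

In this section $d=1$ and the rates are symmetric. The notation $\|\cdot\|$ means the Euclidean norm of the entries of a vector, matrix or tensor.

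**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, $d=1$, and the rates are symmetric. Let $\varepsilon\in(0,1)$ and $D=\lfloor(4n/\varepsilon)^{7n}\rfloor$. For every $m\in\mathcal M$ there are a function $F:\mathcal R\to\mathbb R^D$ and a symmetric $n$-linear form $W$ on $\mathbb R^D$ such that the distribution*
$$\hat m(\{x_1,\dots,x_n\})=c\,W\bigl(F(x_1),\dots,F(x_n)\bigr)^2\tag{1}$$
*is within total variation distance $\varepsilon/2$ of $m$. Moreover,*
$$H_\varepsilon\le ND\log\frac{24n\sqrt D}{\varepsilon}+D^n\log\frac{12}{\varepsilon}.\tag{2}$$

Separable maps are the case $D=1$ of (1). The proof uses neither the geometry of the grid nor the second part of Assumption 2.

A distribution $m$ on subsets of $\mathcal R$ is *strongly Rayleigh* if $\sum_r m(r)\prod_{x\in r}\zeta_x\ne0$ whenever all the $\zeta_x$ have positive imaginary part. We need three published facts.

* **(a)** The uniform distribution on $n$-subsets is strongly Rayleigh. The property is preserved by reweighting with $\prod_{x\in r}\ell(x)$ for $\ell\ge0$, by conditioning on given cells being occupied, and by symmetric exclusion dynamics [7, §§2–5].
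* **(b)** Strongly Rayleigh distributions are negatively associated [7, §4.2]. In particular, $\mathrm P(z\cup\{a\}\subseteq r)\le \mathrm P(z\subseteq r)\,\mathrm P(a\in r)$ for every set $z$ and cell $a\notin z$.
* **(c)** For a strongly Rayleigh distribution on pairs, the symmetric matrix of pair probabilities, with zero diagonal, has exactly one positive eigenvalue [14, Theorem 5.3].

By (a), every $m\in\mathcal M$ is strongly Rayleigh. Fix one, and let $\mu(a)=\mathrm P(a\in r)/n$, which is a distribution on cells. Define a symmetric tensor of norm one by
$$\psi(x_1,\dots,x_n)=\sqrt{m(\{x_1,\dots,x_n\})/n!}$$
for distinct arguments, and by zero otherwise.

### 3.1 Two objects

We begin by holding all but two objects fixed. For $z\in\mathcal R^{n-2}$, let $M_z$ be the symmetric matrix $M_z(x,y)=\psi(x,y,z)$.

**Lemma 1.** *For each $\theta>0$ and each $z$ there is an orthogonal projection matrix $P_z$ such that*
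$$\|M_z-M_zP_z\|^2\le2\theta\|M_z\|^2,\qquad P_z(a,a)\le\frac{n\,\mu(a)}{2\theta^2}\quad\text{for all }a\in\mathcal R.$$

*Proof of Lemma 1.* If $M_z=0$, take $P_z=0$. Otherwise, let $A$ be the entrywise square of $M_z$. By (a) and (c), $A$ has one positive eigenvalue. The Perron–Frobenius theorem then gives $A=ww^{\mathsf T}-B$, with $w\ge0$ and $B$ positive semidefinite.

Since $A$ has zero diagonal, $B(x,x)=w_x^2$. Hence the rows of $A$ with $w_x=0$ vanish. On the remaining indices,
$$A(x,y)=w_xw_y\bigl(1-C(x,y)\bigr),$$
where $C$ is positive semidefinite with unit diagonal.

We now use a classical argument going back to Schoenberg [15]. On $[-1,1]$ one has $\sqrt{1-t}=1-\sum_{j\ge1}\alpha_jt^j$ with all $\alpha_j>0$. Entrywise powers of $C$ are positive semidefinite. Thus $M_z$ is a rank-one matrix minus a positive semidefinite one, and has at most one positive eigenvalue. Its trace is zero, so the absolute values of its eigenvalues sum to at most $2\|M_z\|$.

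Let $P_z$ project onto the eigenvectors whose eigenvalues have absolute value at least $\theta\|M_z\|$. The squares of the other eigenvalues sum to at most $2\theta\|M_z\|^2$, which is the first claim.

For the second, note that $P_z\preceq M_z^2/(\theta^2\|M_z\|^2)$. The entry $(M_z^2)(a,a)$ vanishes if $a$ occurs in $z$. Otherwise (b) gives
$$\frac{(M_z^2)(a,a)}{\|M_z\|^2}=\frac{\mathrm P(z\cup\{a\}\subseteq r)}{2\,\mathrm P(z\subseteq r)}\le\frac{n\mu(a)}2.\qquad\square$$

### 3.2 Multiple objects

The projections $P_z$ vary with $z$, but their diagonals are all dominated by the same multiple of $\mu$. One sample from $\mu$ can therefore serve all the slices.

*Proof of Theorem 2.* Put $\theta=(\varepsilon/4n)^2$ and $k=\lceil n/\theta^3\rceil\le(4n/\varepsilon)^7$. Let $A_2,\dots,A_n$ be independent lists, each of $k$ independent samples from $\mu$.

For $x\in\mathcal R^n$ and $2\le j\le n$, let $z$ be $x$ with coordinates $1$ and $j$ deleted. Let $x^{j\leftarrow a}$ be $x$ with coordinate $j$ replaced by $a$. Define operators on tensors by
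$$(\mathsf P_j\phi)(x)=\sum_{a\in\mathcal R}P_z(x_j,a)\,\phi(x^{j\leftarrow a}),\qquad
(\mathsf Q_j\phi)(x)=\frac1k\sum_{a\in A_j}\frac{P_z(x_j,a)}{\mu(a)}\,\phi(x^{j\leftarrow a}).$$
Each $\mathsf P_j$ is an orthogonal projection. Summing Lemma 1 over $z$ gives $\|\psi-\mathsf P_j\psi\|^2\le2\theta$.

Column $a$ of $P_z$ vanishes when $\mu(a)=0$, so $\mathrm E\,\mathsf Q_j\phi=\mathsf P_j\phi$ for every fixed $\phi$. Using $\sum_{x_j}P_z(x_j,a)^2=P_z(a,a)$, we also obtain
$$\mathrm E\|(\mathsf Q_j-\mathsf P_j)\phi\|^2\le\frac1k\sum_x\sum_{a:\mu(a)>0}\frac{P_z(x_j,a)^2\,\phi(x^{j\leftarrow a})^2}{\mu(a)}\le\frac{n\|\phi\|^2}{2\theta^2k}\le\frac\theta2\|\phi\|^2.\tag{3}$$

Set $\phi_{n+1}=\psi$, $\phi_j=\mathsf Q_j\phi_{j+1}$ and $\beta_j=\mathrm E\|\psi-\phi_j\|^2$. Then
$$\psi-\phi_j=(\psi-\mathsf P_j\psi)+\mathsf P_j(\psi-\phi_{j+1})+(\mathsf P_j-\mathsf Q_j)\phi_{j+1}.$$
The first two terms are orthogonal. The third has mean zero given $A_{j+1},\dots,A_n$, and these lists determine the first two. If $\beta_{j+1}\le1$, then $\mathrm E\|\phi_{j+1}\|^2\le4$, and (3) yields $\beta_j\le\beta_{j+1}+4\theta$. Since $4n\theta\le1$, induction gives $\beta_2\le4n\theta$. Fix lists for which $\|\psi-\phi_2\|^2\le4n\theta$.

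The coefficients in $\mathsf Q_j$ do not depend on $x_1$. Hence every function $\phi_2(\cdot,x_2,\dots,x_n)$ lies in
$$V=\operatorname{span}\{\psi(\cdot,a_2,\dots,a_n):a_j\in A_j\},\qquad\dim V\le k^{n-1}\le D.$$
Let $\Pi_i$ be the orthogonal projection onto $V$, acting on coordinate $i$. We have shown that $\|\psi-\Pi_1\psi\|^2\le4n\theta$, and by symmetry the same holds for every $\Pi_i$. These projections commute, so $\phi=\Pi_1\cdots\Pi_n\psi$ satisfies
$$\|\psi-\phi\|^2\le\sum_i\|\psi-\Pi_i\psi\|^2\le4n^2\theta=\varepsilon^2/4.$$
Let the columns of the $N\times D$ matrix $F$ be an orthonormal basis of $V$, padded with zero columns. Then $\phi=F^{\otimes n}W$ for a symmetric tensor $W$ with $\|W\|\le1$.

To pass to probabilities, let $\xi$ be any tensor with $\|\psi-\xi\|<1$. Set its entries with repeated arguments to zero, which does not increase this distance, and let $\bar\xi=\xi/\|\xi\|$. Then
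$$\tfrac12\sum_x|\psi(x)^2-\bar\xi(x)^2|\le\tfrac12\|\psi-\bar\xi\|\,\|\psi+\bar\xi\|=\sqrt{1-\langle\psi,\bar\xi\rangle^2}\le\|\psi-\xi\|.\tag{4}$$
Forgetting the order of the arguments does not increase total variation. Taking $\xi=\phi$ proves the claim about (1).

Finally, round each column of $F$ to an $\varepsilon/(8n\sqrt D)$-net of the unit ball of $\mathbb R^N$. Round $W$ to an $\varepsilon/4$-net of the unit ball of $\mathbb R^{D^n}$. The operator norm of the change in $F$ is at most $\varepsilon/8n$. Therefore $F^{\otimes n}W$ changes by at most
$$\varepsilon/4+(1+\varepsilon/8n)^n-1\le\varepsilon/2.$$
By (4), the rounded data determine $m$ within $\varepsilon$. Counting net points gives (2). $\square$

## 4 Steering a map by measurements

We now allow any $d$ and any positive rates, and put
$$N_0=\Bigl(\Bigl\lfloor\frac{L}{2d+2}\Bigr\rfloor-1\Bigr)^2.$$
The goal of this section is the following result.

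**Theorem 3.** *Suppose that Assumptions 1 and 2 hold and $N_0\ge2n$. Suppose also that $d\ge2$, or that some edge has asymmetric rates. Then there is a set $Z_0$ of $N_0-n$ cells such that every distribution on the $n$-subsets of $Z_0$ belongs to $\overline{\mathcal M}$.*

Let $\chi_x$ be the diagonal matrix with entries $\mathbf 1[x\in r]$. Let $\mathcal S$ be the closure of the set of positive multiples of finite products of the matrices $e^{tG}$, $t\ge0$, and $\lambda^{\chi_x}$, $x\in\mathcal R$. The set $\mathcal S$ is closed under products. If $U\in\mathcal S$ and $Up_0\ne0$, then the normalization of $Up_0$ lies in $\overline{\mathcal M}$.

### 4.1 Single object

The operations in this subsection exist in every model, including the symmetric one.

**Lemma 2.** *The set $\mathcal S$ contains $K_x:=I-\chi_x$ for every cell $x$. It also contains $I+\tau E_{xy}$ for all adjacent $x,y$ and all $\tau\ge0$.*

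*Proof of Lemma 2.* Since $\sum_y\chi_y=nI$, we have $\lambda^{-\chi_x}=\lambda^{-n}\prod_{y\ne x}\lambda^{\chi_y}\in\mathcal S$. The powers of this matrix converge to $K_x$.

Let $T_k=\lambda^{k(\chi_y-\chi_x)}$. Conjugation by $T_k$ multiplies $E_{xy}$ by $\lambda^{2k}$, multiplies every other $E_{x'y'}$ by at most $\lambda^k$, and fixes diagonal matrices. With $t_k=\tau\lambda^{-2k}/q(x,y)$, it follows that
$$T_k\,e^{t_kG}\,T_k^{-1}\to e^{\tau E_{xy}}=I+\tau E_{xy},$$
where the last equality uses $E_{xy}^2=0$. $\square$

Let $w_0,\dots,w_k$ be a simple path. Apply $I+\tau E_{w_0w_1}$, and then $K_{w_i}(I+E_{w_iw_{i+1}})$ for $i=1,\dots,k-1$. Call the product $B(\tau)\in\mathcal S$. Suppose that $r$ contains no interior cell of the path. Then
$$B(\tau)e_r=e_r+\tau e_{r-w_0+w_k}$$
if $w_0\in r$ and all other objects are at distance at least $d$ from the path. Otherwise $B(\tau)e_r=e_r$. We say that $K_{w_0}B(1)$ *carries* the content of $w_0$ to $w_k$.

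We next lay out the region. Choose cells $u,v$ at distance $d$ in a common row or column. If $d=1$ and there is an asymmetric edge, choose its endpoints. Take coordinates with $u=(0,0)$ and $v=(d,0)$.

Call the rows and columns whose index is divisible by $2d+2$ *roads*. They divide the plane into squares. Let $Z$ be the set of centers of those closed squares that lie in $\mathcal R$. Then $|Z|\ge N_0$. The cells of $Z$ are at distance at least $2d+2$ from one another and at least $d+1$ from every road.

From $x\in Z$ there is the following *route* to $u$:

1. Go left to the side of the square of $x$.
2. Follow that side to a corner with nonzero second coordinate.
3. Go horizontally to column $0$.
4. Follow column $0$ to $u$.

Erase any loops. The route stays at distance at least $d+1$ from $Z\setminus\{x\}$. It also stays at distance at least $d$ from $v$. Indeed, its horizontal parts lie at least $d+1$ rows from $v$, and every vertical road lies at least $d$ columns from $v$.

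For distinct $x,y\in Z$, join their routes and erase loops. The resulting operator $B_{xy}(\tau)\in\mathcal S$ satisfies
$$B_{xy}(\tau)e_r=e_r+\tau\,\mathbf 1[x\in r,\ y\notin r]\,e_{r-x+y},\qquad r\subseteq Z.\tag{5}$$
Note also that every $e_r$ is obtained from $p_0$, up to scale, by applying $K_x$ for all $x\notin r$.

**Remark 1.** Let $n=2$ and $|Z|\ge6$. Start from two occupied cells of $Z$. By (5), we can spread one object evenly over two further cells $x_1,x_2$ and the other over two more, $x_3,x_4$. We then apply $K_x$ at the two starting cells. The resulting member of $\overline{\mathcal M}$ gives probability $1/4$ to each of $\{x_1,x_3\}$ and $\{x_2,x_4\}$, and zero to $\{x_1,x_2\}$ and $\{x_3,x_4\}$. Every separable map satisfies
$$\hat m(\{x_1,x_3\})\,\hat m(\{x_2,x_4\})=\hat m(\{x_1,x_2\})\,\hat m(\{x_3,x_4\}),$$
so it errs by at least $1/8$ on one of these four configurations. For some finite measurement list, every separable map therefore errs by at least $1/9$ on one of them.

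None of the four is in the set $\mathcal A_{\rm bad}$ of near-collisions in [1]. This does not contradict the one-step estimate of [1, Theorem 3]. That estimate cannot be summed over many steps outside $\mathcal A_{\rm bad}$, because later steps transport error out of that set.

### 4.2 Two objects

The next lemma is the only place where the hypothesis on $d$ and the rates is used.

**Lemma 3.** *Under the hypotheses of Theorem 3, let $x,y\in Z$ be distinct. Some $U\in\mathcal S$ acts on configurations $r\subseteq Z$ as follows: $Ue_r=e_r$ if $r$ contains both or neither of $x,y$, and $Ue_r=0$ otherwise.*

*Proof of Lemma 3.* Let $Z^+=Z\cup\{u,v\}$. Any two cells of $Z^+$, other than the pair $u,v$, are at distance at least $d+1$. Let $X$ be the span of the $e_r$ with $r\subseteq Z^+$. The coordinate projection onto $X$ is $\Pi=\prod_{w\notin Z^+}K_w\in\mathcal S$. Call an operator $U:X\to X$ *available* if $U\Pi\in\mathcal S$. Products and limits of available operators are available.

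For $w\in Z^+$, let $w'\in\mathcal R$ be a vertical neighbor of $w$. It is at distance at least $d$ from $Z^+\setminus\{w\}$. Hence, for every $\tau>0$,
$$K_{w'}(I+E_{w'w})\,K_w(I+\tau E_{ww'})=\tau^{\chi_w}\quad\text{on }X.$$
Thus $e^{\Lambda}$ is available for every real linear combination $\Lambda$ of the $\chi_w$, $w\in Z^+$. The same is true, for $t\ge0$, of
$$\lim_{k\to\infty}\bigl(e^{t\Lambda/k}\,\Pi e^{tG/k}\Pi\bigr)^k=e^{t\Gamma},\qquad\Gamma:=\Lambda+\Pi G\Pi\quad\text{on }X.$$

In a configuration contained in $Z^+$, only two hops can be blocked: from $u$ towards $v$, and from $v$ towards $u$. They are blocked exactly when both cells are occupied. Let $a$ and $a'$ be their rates. A hop stays inside $Z^+$ only if $d=1$ and it is between $u$ and $v$. Writing $Q(w)$ for the sum of the rates out of $w$, we therefore have on $X$
$$\Pi G\Pi=-\sum_{w\in Z^+}Q(w)\chi_w+(a+a')\chi_u\chi_v+\mathbf 1[d=1]\,(aE_{uv}+a'E_{vu}).$$
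Choose
$$\Lambda=\sum_{w\in Z^+}Q(w)\chi_w-\tfrac12(a+a')(\chi_u+\chi_v).$$
Then $\Gamma e_r=0$ whenever $r$ contains both or neither of $u,v$. On the other configurations there are two cases.

*Case 1:* If $d\ge2$, then $\Gamma$ acts as the negative scalar $-(a+a')/2$.

*Case 2:* If $d=1$, then $\Gamma$ splits into blocks
$$\begin{pmatrix}-(a+a')/2&a'\\a&-(a+a')/2\end{pmatrix}$$
with eigenvalues $-\frac12(\sqrt a\pm\sqrt{a'})^2$. Both are negative because $a\ne a'$.

In either case, as $t\to\infty$, $e^{t\Gamma}$ converges to the projection onto configurations containing both or neither of $u,v$. This projection is therefore available.

To obtain $U$, first carry the content of $x$ along its route to $u$ and onward along row $0$ to $v$. Next carry the content of $y$ to $u$. Apply the projection, and carry both contents back in reverse order. By the properties of the routes, no hop is blocked. $\square$

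### 4.3 Multiple objects

*Proof of Theorem 3.* Choose cells $z_1,\dots,z_n\in Z$ and a set $Z_0$ of $N_0-n$ other cells of $Z$. Fix a target $r^*=\{x_1,\dots,x_n\}\subseteq Z_0$ and a number $\tau\ge0$. Apply the following operations to $e_r$, where $r\subseteq Z_0$.

1. Apply $B_{x_1z_1}(\tau)$, and $B_{x_iz_i}(1)$ for $i=2,\dots,n$. By (5), this produces one term for each set $J\subseteq\{i:x_i\in r\}$. In that term, the objects at $x_i$ with $i\in J$ have moved to $z_i$. Its weight is $\tau$ if $1\in J$, and $1$ otherwise.
2. Apply Lemma 3 to $z_i,z_{i+1}$ for each $i<n$. Only $J=\emptyset$ and $J=\{1,\dots,n\}$ survive. The latter term is present only when $r=r^*$.
3. Apply $K_{z_i}B_{z_ix_i}(1)$ for each $i$, which returns the moved objects.

The combined effect is
$$e_r\mapsto\bigl(1+\tau\,\mathbf 1[r=r^*]\bigr)e_r.$$
So we can multiply the weight of any one configuration in $Z_0$ by any factor of at least one, leaving the others unchanged.

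The vector $\prod_{x\notin Z_0}K_x\,p_0$ is positive exactly on the $n$-subsets of $Z_0$. Treating these subsets one at a time turns it into a multiple of any prescribed positive distribution on them. Taking limits gives all distributions. $\square$

The following standard count converts this into a bound on memory.

**Lemma 4.** *For each $\varepsilon\in(0,1)$ there is a $c_\varepsilon>0$ with the following property. If $\overline{\mathcal M}$ contains all distributions on some set of $M$ configurations, then $H_\varepsilon\ge\lfloor c_\varepsilon M\rfloor$.*

*Proof of Lemma 4.* Put $\eta=1-\varepsilon$, $c_\varepsilon=\frac\eta2\,4^{-2/\eta}$ and $k=\lfloor c_\varepsilon M\rfloor$. We may assume that $k\ge1$. Given a distribution $\pi$, let $Y$ consist of those of the $M$ configurations with $\pi(r)\ge\eta/2k$. Then $|Y|\le2k/\eta$.

Suppose that $\pi$ is within $\varepsilon$ of the uniform distribution on a $k$-subset $A$ of the $M$ configurations. Then $\sum_{r\in A}\min(\pi(r),1/k)\ge\eta$, which forces $|A\cap Y|\ge\eta k/2$. For uniformly random $A$, this has probability at most
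$$2^k(|Y|/M)^{\eta k/2}\le2^{-k}.$$
Hence at least $2^k$ distributions are needed to cover all choices of $A$. $\square$

*Proof of Theorem 1.* Suppose that $d=1$ and the rates are symmetric. The upper bound is (2). For the lower bound, start from one configuration in $Z$. Use (5) to spread one of its objects with arbitrary weights over $N_0-n$ empty cells of $Z$, and apply $K_x$ at its starting cell. Lemma 4 gives $H_\varepsilon\ge\lfloor c_\varepsilon(N_0-n)\rfloor$.

In all other cases, Theorem 3, Lemma 4 and the volume bound give
$$\Bigl\lfloor c_\varepsilon\binom{N_0-n}{n}\Bigr\rfloor\le H_\varepsilon\le\binom Nn\log\frac3\varepsilon.\tag{6}$$
Since $N_0\sim N/(2d+2)^2$, the theorem follows. $\square$

The bound (6) does not require $n$ to be fixed. For $n=\lfloor N_0/3\rfloor$, it shows that one asymmetric edge forces $2^{\Omega(N)}$ bits.

The measurement lists used above are rare, but they do not require an adversary.

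**Corollary 1.** *In Theorem 3, let $d=1$. Suppose that the single-cell sensor is used at the times of a Poisson process, at uniformly chosen cells, with all these choices independent of each other and of the objects. With probability one, the map comes arbitrarily close, over time, to every distribution on the $n$-subsets of $Z_0$.*

*Proof of Corollary 1.* Fix a positive distribution $\pi$ on these subsets and an $\eta>0$. For $d=1$ the motion is irreducible, so $e^G$ has positive entries. Let $\Pi_0\in\mathcal S$ be the coordinate projection onto one configuration $r_0$. The proof of Theorem 3, with $e^Ge_{r_0}$ in place of $p_0$, gives $U\in\mathcal S$ with $Ue^Ge_{r_0}=\pi$. Every column of $Ue^G\Pi_0e^G\in\mathcal S$ is then a positive multiple of $\pi$.

Consequently, some finite sequence of detections takes every initial map to within $\eta$ of $\pi$. By continuity, this holds for an open set of detection times in a window of fixed length. Each reading is a detection with conditional probability at least $p_3$. Each successive window therefore shows such a record with conditional probability bounded away from zero, and almost surely one does. Apply this to a countable dense set of $\pi$ and a sequence $\eta\to0$. $\square$

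The waiting time in Corollary 1 may be very long, and we make no claim about its size.

## 5 Dependence on the number of objects

The number of bits per cell in (2) grows with $n$. We show that some growth is unavoidable.

**Theorem 4.** *There is an absolute constant $C$ such that, under Assumptions 1 and 2, with $d=1$, any positive rates and $N\ge Cn^2$,*
$$H_{1/2000}\ge nN/200.$$

*Proof of Theorem 4.* For $C$ large, $Z$ contains cells $z_1,\dots,z_n$ and a disjoint set $Y$ of even size $M\ge\max(N/20,\,4096n^2)$.

Consider matrices $\sigma\in\{\pm1\}^{n\times Y}$ whose rows sum to zero. There are at least $(2^M/(M+1))^n$ of them. For a uniformly random one, the inner product of two distinct rows has second moment $M^2/(M-1)$. Hence
$$\mathrm E\|\sigma\sigma^{\mathsf T}-MI\|^2\le2n^2M\le M^2/2.$$
At least half of these matrices therefore have operator norm at most $\sqrt{2M}$. A Hamming ball of radius $nM/4$ contains at most $2^{0.82nM}$ sign matrices. Greedy selection from that half gives at least $2^{nM/10}$ matrices, any two of which satisfy $\|\sigma-\sigma'\|^2\ge nM$.

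For each selected $\sigma$, place $n$ objects independently. Object $i$ stays at $z_i$ with probability $1/2$. Otherwise it moves to a uniformly chosen $y\in Y$ with $\sigma_{iy}=1$. Let $\pi_\sigma$ be the law of the resulting multiset of positions. Two objects coincide with probability at most $n^2/M\le1/4096$.

The law $\pi_\sigma$, conditioned on no coincidence, lies in $\overline{\mathcal M}$. To obtain it, start from $e_{\{z_1,\dots,z_n\}}$ and apply $B_{z_iy}(2/M)$ for all $(i,y)$ with $\sigma_{iy}=1$.

It remains to separate these laws. Take distinct selected matrices $\sigma,\sigma'$ and put $\Delta=\sigma-\sigma'$. Its rows sum to zero and its operator norm is at most $\sqrt{8M}$. Let $s_i=1$ if $z_i$ is vacant and $s_i=-1$ otherwise, and let $b_i=(1+s_i)/2$. Define
$$T=\sum_{\text{objects at cells }y\in Y}(\Delta^{\mathsf T}s)_y,$$
which depends only on the unlabeled positions. Under $\pi_\sigma$,
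$$\mathrm E[T\mid s]=\frac{b^{\mathsf T}\sigma\Delta^{\mathsf T}s}{M},\qquad|\mathrm E[T\mid s]|\le4n,\qquad\operatorname{Var}(T\mid s)\le\frac{2n}M\|\Delta^{\mathsf T}s\|^2\le16n^2.$$
Thus $\mathrm E\,T^2\le32n^2$. Since $\mathrm E[sb^{\mathsf T}]=I/2$, we also have $\mathrm E\,T=\operatorname{tr}(\sigma\Delta^{\mathsf T})/2M$. The same statements hold under $\pi_{\sigma'}$, with $\sigma'$ in place of $\sigma$. The two means therefore differ by $\|\Delta\|^2/2M\ge n/2$.

Let $\delta$ be the total variation distance between $\pi_\sigma$ and $\pi_{\sigma'}$. The Cauchy–Schwarz inequality gives
$$n/2\le\sum|T|\,|\pi_\sigma-\pi_{\sigma'}|\le\sqrt{64n^2\cdot2\delta},$$
so $\delta\ge1/512$. After conditioning, the distance is at least $1/512-2/4096>1/1000$. No distribution is within $1/2000$ of two of the conditioned laws. Hence $H_{1/2000}\ge nM/10\ge nN/200$. $\square$

## 6 Conclusions

For a fixed number $n\ge2$ of objects in the grid model studied here, the worst-case memory complexity has only two possible orders. The linear order sought in [1] is attainable exactly when the objects exclude each other from single cells and hop symmetrically. A vector-valued aggregate function then achieves it. Otherwise the full table is optimal up to a factor depending on $n$, $d$ and the error.

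Two questions remain open in the symmetric case. For small fixed $\varepsilon$ and large $N$, the number of bits per cell lies between order $n$ and $(n/\varepsilon)^{O(n)}$, and we do not know whether it is polynomial in $n$. We also do not know under what conditions a representation such as (1) can be updated recursively with controlled error.
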